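\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\N}{\mathcal{N}_{[\,]}}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{\textbf{Bracketing Numbers Are Not Self-Dual}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bracketing numbers measure how well a hypothesis class can be approximated pointwise. Haghtalab, Roughgarden, and Shetty used them to bound regret against smoothed adversaries, and placed them between the VC dimension and the sign rank. Both of these neighbors stay bounded when the roles of instances and hypotheses are exchanged. In this paper, we ask whether bracketing numbers do too. We show that they do not, and we determine the largest possible gap. For every $\delta>0$, there are classes on $n$ instances that have $\epsilon$-bracketings of size $O(\epsilon^{-1-\delta})$ under every distribution, while their duals need $\Omega_\delta(\log n)$ brackets at $\epsilon=1/2$. The exponent $1$ and the order $\log n$ are both optimal. For infinite classes, bracketing numbers arbitrarily close to $1/\epsilon$ are compatible with arbitrarily fast growth in the dual. It follows that large monochromatic rectangles do not guarantee small bracketings. Our classes can also have polynomially large sign rank, which answers a question of Haghtalab, Roughgarden, and Shetty.
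\end{abstract}

\section{Introduction}

A cover of a hypothesis class approximates each hypothesis on most of the instance space. A \emph{bracketing} also says where the approximation can be wrong, by enclosing each hypothesis between two nearby functions. This extra information is useful when data are dependent or distributed. \citet{HRS20} used it to bound regret against adaptive smoothed adversaries, and \citet{BKMS19} used the closely related notion of containers to learn halfspaces with little communication.

Which classes have small bracketings under every distribution? Bounded VC dimension is necessary, but projective planes show that it is not sufficient \citep{AHW87,BKMS19}. Bounded \emph{sign rank}, that is, an embedding into halfspaces of bounded dimension, is sufficient. \citet{HRS20} proved this from the bound of \citet{BKMS19} for halfspaces, and showed that small bracketing numbers survive unions, intersections, and symmetric differences. In their Appendix~D they asked whether, conversely, slowly growing bracketing numbers force a small sign rank.

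One basic operation is missing from this picture. In this work, we ask \emph{whether small bracketing numbers survive the exchange of instances and hypotheses.}

\paragraph{Our Question.}
View a class $\cH$ over an instance space $\X$ as a Boolean matrix. Its \emph{dual} $\cH^*$ is the transposed matrix, in which each instance acts as a function on $\cH$. Sign rank is unchanged by this operation. The VC dimension grows at most exponentially \citep{Assouad83}, and so does the Littlestone dimension \citep{HL26}. Suppose that $\cH$ has $\epsilon$-bracketings of size $\mathrm{poly}(1/\epsilon)$ under every distribution. Does $\cH^*$ have bracketings whose size is bounded independently of $|\X|$?

There are reasons to expect so. Halfspaces and projective planes, the standard positive and negative examples, both look the same from the two sides. Moreover, an averaging argument turns bracketings of $\cH$ into boundedly many brackets that contain $99\%$ of $\cH^*$, under any weighting of its members. The question is whether one can reach all of them.

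Why might the two sides differ? Let the hypotheses be the vertices of a Boolean cube. Let each instance be a set of vertices that agree on all but a small fraction of the coordinates. Given a distribution over instances, we can choose a few coordinates on which \emph{most} instances are constant. The values of a vertex there then certify that it lies outside many instances, and this works for every vertex. The dual problem requires a choice that serves \emph{every} instance, and any few coordinates may be ones on which some instance varies. Our construction turns this asymmetry into a separation that holds for all distributions and for brackets of arbitrary shape.

\paragraph{Our Results and Contributions.}
\begin{itemize}
\item Our main result is a negative answer (Theorem~\ref{thm:main}). For every $\delta>0$ there are classes on $n$ instances whose $\epsilon$-bracketing numbers are $O(\epsilon^{-1-\delta})$ under every distribution, while the dual needs $\Omega_\delta(\log n)$ brackets of width $1/2$ under the uniform distribution. By this measure the classes are almost as simple as one-dimensional thresholds. They can also be given sign rank $n^{\Omega_\delta(1)}$, which answers the question of \citet{HRS20} even for nearly linear growth.

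The lower bound rests on a reverse hypercontractive inequality for many correlated points of the cube, with an exponent that does not depend on the number of points (Lemma~\ref{lem:reverse}).

\item For infinite classes, no superlinear growth rate implies any growth rate for the dual (Theorem~\ref{thm:infinite}). For every $\omega$ tending to infinity, a class can have bracketing numbers $O(\omega(1/\epsilon)/\epsilon)$ under every distribution while those of its dual exceed any prescribed function of $1/\epsilon$.

\item The logarithmic gap is the largest possible (Corollary~\ref{cor:tight}). We prove this by comparing bracketing numbers with the density of monochromatic rectangles, which is self-dual. As consequences, large monochromatic rectangles do not imply small bracketings, and small cuttings of an abstract set system do not imply partitions with low crossing number.
\end{itemize}

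\paragraph{Other Related Works.}
We are not aware of earlier work on this duality question. The closest result is that of \citet{HHPTZ22}, who showed by counting that a matrix can have large monochromatic rectangles in all submatrices and still have polynomially large sign rank. We show that such a matrix need not even have bounded bracketing numbers. Appendix~\ref{app:related} discusses this and the sources of our techniques.

\section{Preliminaries}

\textbf{Brackets.} All instance spaces are finite or countable, and we identify a binary hypothesis with the subset of $\X$ that it labels positively. For $B^-\subseteq B^+\subseteq\X$, the \emph{bracket} $[B^-,B^+]$ consists of all $h$ with $B^-\subseteq h\subseteq B^+$. Its \emph{width} under a distribution $\mu$ is $\mu(B^+\setminus B^-)$.

\begin{definition}[Bracketing Number]
$\N(\cH,\mu,\epsilon)$ is the least number of brackets of width at most $\epsilon$ under $\mu$ whose union contains $\cH$. The \emph{distribution-free bracketing number} is $\N(\cH,\epsilon)=\sup_\mu\N(\cH,\mu,\epsilon)$.
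\end{definition}

An instance \emph{splits} a group $\G\subseteq\cH$ if it belongs to some but not all members of $\G$. The narrowest bracket containing $\G$ is $[\bigcap\G,\bigcup\G]$. Hence $\N(\cH,\mu,\epsilon)$ is also the least number of groups in a partition of $\cH$ such that the instances splitting each group have mass at most $\epsilon$.

No growth rate below $1/\epsilon$ is possible for large classes. Indeed, any $r\ge2$ distinct hypotheses are distinguished by some set of at most $r-1$ instances. The uniform distribution on that set shows that $\N(\cH,1/r)\ge r$.

\paragraph{Duality.}
For $x\in\X$, let $x^*=\{h\in\cH: x\in h\}$. The \emph{dual class} is $\cH^*=\{x^*:x\in\X\}$, with instance space $\cH$.

\paragraph{Additional Definitions.}
We write $\U$ for the uniform distribution on a finite set and $\log$ for the binary logarithm. The \emph{sign rank} of a finite class is the least rank of a real $\cH\times\X$ matrix that is positive where $x\in h$ and negative elsewhere. Apart from the Chernoff and Hoeffding bounds, our proofs use one external result, and only for the claim about sign rank.

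\begin{fact}[\citep{AFR85}; see also \citep{AMY16}]\label{fact:count}
There is an absolute constant $C$ such that, for $n\ge2$ and $r\ge1$, at most $2^{Crn\log n}$ Boolean $n\times n$ matrices have sign rank at most $r$.
\end{fact}

The next fact follows by filling bins one at a time, closing each as soon as its weight reaches $\theta$.

\begin{fact}[Packing]\label{fact:pack}
Countably many items with weights in $[0,\theta]$ and total weight $W$ can be partitioned into at most $1+W/\theta$ bins, each of weight at most $2\theta$.
\end{fact}

\section{Separating a Class from Its Dual}\label{sec:sep}

In this section, we construct classes with small bracketing numbers whose duals have large ones. Section~\ref{sec:props} isolates three properties of a hypergraph on the Boolean cube. Two of them give the upper bound for the class, and the third gives the lower bound for its dual. Section~\ref{sec:exist} shows that the three can hold together and derives the separations. Proofs appear in Appendix~\ref{app:sep}.

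\subsection{Hypergraphs on the Cube and Their Bracketing Numbers}\label{sec:props}

Fix $\eta=2^{-a}$ for an integer $a\ge6$. Let $V=\{0,1\}^D$, with the Hamming distance. A \emph{hypergraph} is a set $E$ of nonempty subsets of $V$, called edges. For an edge $e$, let $F(e)\subseteq[D]$ be the set of coordinates that are not constant on $e$. A \emph{cycle} of length $\ell\ge2$ consists of distinct edges $e_1,\dots,e_\ell$ and distinct vertices $v_0,\dots,v_{\ell-1}$ with $v_{i-1},v_i\in e_i$ for all $i$, where $v_\ell=v_0$. Thus $E$ has no cycle exactly when its vertex--edge incidence graph is a forest.

\begin{definition}
A hypergraph $E$ is
\begin{itemize}
\item \emph{thin} if $|F(e)|\le2\eta D$ for every $e\in E$;
\item \emph{locally acyclic} if every cycle has two vertices at distance greater than $D/4$;
\item \emph{$k$-hitting} if, whenever $A_1,\dots,A_k\subseteq V$ satisfy $\prod_i\U(A_i)\ge4^{-k}$, some edge meets every $A_i$.
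\end{itemize}
\end{definition}

When $E$ contains all singletons, we associate with it the class
\[
\cH_E=\{h_v:v\in V\},\qquad h_v=\{e\in E:v\in e\},
\]
over the instance space $\X=E$. The singletons make the hypotheses $h_v$ distinct. We may therefore identify $\cH_E$ with $V$, and $\cH_E^*$ with the family $E$ of subsets of $V$.

\paragraph{Upper Bound for the Class.}
Given a distribution over edges, we must partition $V$ into groups that are each split by little mass. Let us first consider hypergraphs without cycles, where rooting the incidence forest gives a partition of linear size.

\begin{lemma}\label{lem:forest}
Let $E$ have no cycle, and give its edges nonnegative weights with total $W$. For every $\theta>0$, there is a partition of $V$ into at most $1+2W/\theta$ groups, each split by edges of total weight at most $4\theta$.
\end{lemma}

In general, we first partition $V$ into cells according to $t=O(\ln(1/\epsilon))$ random coordinates. A thin edge meets at most $(1+2\eta)^t=\epsilon^{-O(\eta)}$ cells in expectation, while two distant edges are unlikely to meet a common cell. So the edges meeting a given cell lie in one small Hamming ball, apart from a set of small mass. Inside that ball there are no cycles, and Lemma~\ref{lem:forest} applies.

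\begin{lemma}\label{lem:upper}
Let $E$ be thin and locally acyclic and contain all singletons. For every $\epsilon\in(0,1]$,
\[
\N(\cH_E,\epsilon)\le4000\,\epsilon^{-1-128\eta}.
\]
Moreover, $\cH_E$ and $\cH_E^*$ have VC dimension at most $2$.
\end{lemma}

\paragraph{Lower Bound for the Dual.}
A narrow bracket around a small edge excludes a large set of vertices. If there are few brackets, the hitting property supplies an edge that meets all of the excluded sets.

\begin{lemma}\label{lem:lower}
Let $E$ be $k$-hitting and contain all singletons, and suppose that all edges have size at most $|V|/4$. Then $\N(\cH_E^*,\U,1/2)>k$.
\end{lemma}

\subsection{Classes Whose Duals Have Large Bracketing Numbers}\label{sec:exist}

We draw edges at random. Let $\lambda$ be the following distribution over tuples $(Z^1,\dots,Z^K)\in V^K$. Independently for each coordinate, with probability $1-\eta$ all $K$ points receive the same uniform bit. With probability $\eta$ the coordinate is \emph{free}, and they receive independent uniform bits.

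Such a tuple is usually thin. The difficulty is to draw enough tuples for the hitting property while creating few short cycles. We can afford only $2^{\gamma D}$ tuples per vertex, for a small constant $\gamma$. To reach $k=\Omega(D)$, a single tuple must therefore hit $k$ given large sets with probability $2^{-O(k)}$. The next inequality gives this. For $f\ge0$, write $\|f\|_\eta=(\E_{\U}f^\eta)^{1/\eta}$.

\begin{lemma}[Reverse Hypercontractivity for Many Points]\label{lem:reverse}
For all $D,K\ge1$ and all $f_1,\dots,f_K:V\to[0,\infty)$,
\[
\E_{\lambda}\left[\prod_{i=1}^Kf_i(Z^i)\right]\ge\prod_{i=1}^K\|f_i\|_\eta .
\]
In particular, $\Pr_\lambda[Z^i\in A_i\text{ for all }i]\ge\prod_i\U(A_i)^{1/\eta}$.
\end{lemma}

We then delete one edge from each short cycle, and from each path of length $2/\eta$ whose ends are close. A surviving cycle is long, so it contains a path whose ends are far apart. The deletions are too few to destroy the hitting property.

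\begin{lemma}\label{lem:exist}
Let $k,K$ be integers with $2\le k\le K\le2^k$, and let $D=15k/\eta^3$. There is a thin, locally acyclic hypergraph on $\{0,1\}^D$ with between $2^D$ and $4^D-2^D$ edges, all of size $K$. Each edge has a designated $k$-element subset, its \emph{core}, such that the cores form a $k$-hitting hypergraph.
\end{lemma}

Vertices outside the cores can be kept or removed at will. There are too many ways of doing so for all of them to have small sign rank. Combining this with the preceding lemmas gives our main theorem.

\begin{theorem}[Finite Classes]\label{thm:main}
There is an absolute constant $c>0$ such that for every $\delta\in(0,1]$ and infinitely many $n$, some class $\cH$ with $|\cH|\le|\X|=n$ and VC dimension at most $2$ satisfies all of the following.
\begin{enumerate}
\item $\N(\cH,\mu,\epsilon)\le4000\,\epsilon^{-1-\delta}$ for every distribution $\mu$ and every $\epsilon\in(0,1]$.
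\item $\N(\cH^*,\U,1/2)\ge c\,\delta^3\log n$.
\item The sign rank of $\cH$ is at least $n^{c\delta^3}$.
\end{enumerate}
\end{theorem}

We can also keep $K=k$ fixed and let $\eta$ tend to zero. Lemma~\ref{lem:upper} then gives a linear bound down to any scale we like, and below that scale an elementary bound of $O(k/\epsilon)$ takes over. A disjoint union of such classes gives the following.

\begin{theorem}[Infinite Classes]\label{thm:infinite}
Let $\omega,\Phi:[1,\infty)\to[1,\infty)$ be nondecreasing, with $\omega$ unbounded. There are a countable class $\cH$ and a distribution $\nu$ over $\cH$ such that, for all $\epsilon\in(0,1/4]$,
\[
\N(\cH,\epsilon)\le10^4\cdot\frac{\omega(1/\epsilon)}{\epsilon}
\qquad\text{and}\qquad
\N(\cH^*,\nu,\epsilon)\ge\Phi(1/\epsilon).
\]
Both $\cH$ and $\cH^*$ have VC dimension at most $2$.
\end{theorem}

For comparison, the regret bound of \citet[Theorem~3.3]{HRS20} against $\sigma$-smooth adversaries has the form $O(\sqrt{T\ln\mathcal N})$, where $\mathcal N$ is the bracketing number at width $\sigma/(4\sqrt T)$ under the base measure. Take $\omega(u)=u$ and $\Phi(u)=e^{u^2}$. The bound is then $O(\sqrt{T\ln(T/\sigma)})$ for $\cH$ under every base measure, and it is vacuous for $\cH^*$ under $\nu$. This is a limitation of bracketing rather than of learning, since later work shows that every VC class is learnable in that model \citep{HRS24}.

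\section{The Largest Possible Gap}\label{sec:gap}

In this section, we show that the logarithm in Theorem~\ref{thm:main} is tight. We compare bracketing numbers with a parameter that treats instances and hypotheses alike. All classes in this section are finite.

\paragraph{Monochromatic Rectangles.}
A rectangle $\G\times S\subseteq\cH\times\X$ is \emph{monochromatic} if $x\in h$ holds for all of its pairs $(h,x)$ or for none. The \emph{weighted rectangle ratio} (see \citep{HH24}) is
\[
\rho(\cH)=\inf_{\nu,\mu}\ \max_{\G\times S\text{ monochromatic}}\nu(\G)\mu(S),
\]
where $\nu$ and $\mu$ range over distributions on $\cH$ and $\X$. Clearly $\rho(\cH^*)=\rho(\cH)$. A constant lower bound on $\rho$ is the weighted form of the strong Erd\H{o}s--Hajnal property.

A bracket containing many hypotheses yields a large rectangle. Conversely, a rectangle narrows the brackets of the hypotheses in it. Repeating this step handles half of the class with boundedly many brackets, and a greedy cover handles the rest.

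\begin{theorem}[Rectangles and Brackets]\label{thm:rect}
For every finite class $\cH$ and every $\epsilon\in(0,1]$,
\[
\N(\cH,1/2)\ge\frac1{4\rho(\cH)}
\qquad\text{and}\qquad
\N(\cH,\epsilon)\le2\,(1+\log|\cH|)\left(\frac2\epsilon\right)^{1/\rho(\cH)}.
\]
\end{theorem}

\begin{corollary}[Tightness]\label{cor:tight}
If $|\X|=n$ and $\N(\cH,1/2)\le b$, then $\N(\cH^*,\epsilon)\le2(1+\log n)(2/\epsilon)^{4b}$. In particular, the classes of Theorem~\ref{thm:main} satisfy
\[
\rho(\cH^*)\ge1/64000\qquad\text{and}\qquad\N(\cH^*,1/2)=\Theta_\delta(\log n).
\]
\end{corollary}

So the logarithm in Theorem~\ref{thm:rect} is also necessary, even at VC dimension $2$. Projective planes have large bracketing numbers because they lack large monochromatic rectangles. Corollary~\ref{cor:tight} shows that this is not the only obstruction.

\paragraph{Cuttings and Partitions.}
The separation can be stated in the language of range searching. Call the vertices \emph{points} and the edges \emph{ranges}. A range \emph{crosses} a set of points if it contains some but not all of them. Given weights on the ranges, a \emph{$(1/r)$-cutting} is a partition of the points into cells, each crossed by at most a $1/r$ fraction of the weight. In geometric settings, cuttings lead to partitions of the points into $r$ parts of similar size such that every range crosses $o(r)$ parts \citep{Matousek92}. For abstract set systems, where cells may have any shape, this fails even when the cuttings have nearly linear size.

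\begin{corollary}\label{cor:cut}
For every $\delta\in(0,1]$ there are set systems on arbitrarily many points $N$, with at most $N^2$ ranges and VC dimension at most $2$, that have both of the following properties.
\begin{enumerate}
\item For all weights and all $r\ge1$, there is a $(1/r)$-cutting with at most $4000\,r^{1+\delta}$ cells.
\item If $r\log(2r)\le c\,\delta^3\log N$, then for every partition of the points into $r$ parts of size at least $N/(2r)$, some range crosses all $r$ parts. Here $c>0$ is an absolute constant.
\end{enumerate}
\end{corollary}

The proofs for this section are in Appendix~\ref{app:gap}.

\section{Conclusions and Open Problems}

Having small bracketing numbers under every distribution is a one-sided property of a Boolean matrix. Transposition can cost a factor logarithmic in the number of instances, and at a fixed width it never costs more. In particular, no parameter whose boundedness is preserved by duality can characterize this property.

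Two questions remain. The first concerns the one growth rate that Theorem~\ref{thm:infinite} leaves out: if $\N(\cH,\epsilon)\le C/\epsilon$ for all $\epsilon$, is $\N(\cH^*,1/2)$ bounded in terms of $C$? The second arises because our classes are random. Does some class used in learning show the same asymmetry?

\appendix

\section{Additional Related Work}\label{app:related}

\citet{AN10} proved that a countable VC class has finite bracketing numbers under each fixed distribution. Finiteness under each distribution therefore passes to the dual for the classes considered here, and our question concerns rates. Disjoint unions of projective planes show that the rate can be arbitrarily bad \citep{AHW87,vH13}. Theorem~\ref{thm:infinite} uses the same disjoint union device, with building blocks that are hard on one side only. \citet{DGM22} relate distribution-free brackets to containers and to combinatorial Macbeath regions.

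\citet{APPRS05} showed that bounded sign rank implies large monochromatic rectangles, and \citet{HHPTZ22} refuted the converse. Our sign rank bound counts subgraphs of an incidence graph, as they and \citet{AMY16} do. What is new in that part of Theorem~\ref{thm:main} is its compatibility with nearly linear bracketing numbers. In model theory, \citet{CS18} connect large rectangles with cuttings through distality. Their results concern all relations of a structure at once and require definable rectangles, whereas we consider a single relation and arbitrary sets.

Several of our tools are classical. The deletion argument in Lemma~\ref{lem:exist} follows \citet{Erdos59}, and high-girth versions of geometric graphs appear, for example, in \citep{LT10}. Partitioning by random coordinates is the hashing scheme of \citet{IM98}. The logarithm in Theorem~\ref{thm:rect} is the usual cost of greedy covering \citep{Lovasz75}. The case $K=2$ of Lemma~\ref{lem:reverse} is an instance of Borell's reverse hypercontractive inequality \citep{Borell82,MORSS06}, and the Gaussian analogue for every $K$ follows from \citet{CDP15}. Hitting several sets with correlated points in general product spaces is studied in \citep{HHM15}.

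\section{Proofs from Section~\ref{sec:sep}}\label{app:sep}

\subsection{Proof of Lemma~\ref{lem:forest}}

Root each component of the incidence forest at a vertex of $V$. Every edge is then a child of exactly one vertex, and every non-root vertex has one parent edge. Give the roots a dummy parent of weight zero. Define the \emph{load} of a vertex to be the total weight of its child edges. The loads sum to $W$.

First divide the edges, including the dummy, into blocks. Each edge of weight greater than $\theta$ is a block by itself. The others are packed into blocks of weight at most $2\theta$ by Fact~\ref{fact:pack}. There are at most $1+W/\theta$ blocks.

Next form the groups. Each vertex of load greater than $\theta$ is a group by itself, and no edge splits it. For each block, take the remaining vertices whose parent lies in that block, and pack them into groups of total load at most $2\theta$. The total number of groups is at most the number of blocks plus $W/\theta$, which is at most $1+2W/\theta$.

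An edge that splits a packed group is a child or the parent of one of its members. The child edges have total weight at most $2\theta$. The parents all lie in one block. Either that block has weight at most $2\theta$, or it consists of a single edge, which contains the whole group and so does not split it. \qed

\subsection{Proof of Lemma~\ref{lem:upper}}

Fix a distribution $\mu$ over $E$. Let $\theta=\epsilon/5$ and $t=\lceil32\ln(3/\theta^2)\rceil$.

Say that an edge \emph{allows} the bit $b$ at coordinate $j$ if one of its vertices has that bit there. Thus $e$ allows both bits on $F(e)$ and one bit elsewhere. Two edges \emph{conflict} at $j$ if they allow no common bit there. They are \emph{far} if they conflict at more than $D/16$ coordinates.

Draw $j_1,\dots,j_t\in[D]$ independently and uniformly. For $w\in\{0,1\}^t$, let
\[
V_w=\{v\in V:v_{j_i}=w_i\text{ for all }i\},\qquad
E_w=\{e\in E:e\text{ allows }w_i\text{ at }j_i\text{ for all }i\}.
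\]
The cells $V_w$, some of which may be empty, partition $V$. Every edge that meets $V_w$ belongs to $E_w$. Define
\[
W=\sum_w\mu(E_w),\qquad
Y=\sum_w\ \sum_{\substack{e,e'\in E_w\\ e,e'\text{ far}}}\mu(e)\mu(e').
\]

The number of words $w$ with $e\in E_w$ is the product over $i$ of the number of bits that $e$ allows at $j_i$. By independence and thinness, $\E[W]\le(1+2\eta)^t$. Similarly, the number of $w$ with $e,e'\in E_w$ is the product of the numbers of bits that both allow. For a far pair, each factor has expectation at most $1-\frac1{16}+2\eta\le\frac{31}{32}$. Hence $\E[Y]\le e^{-t/32}\le\theta^2/3$. By Markov's inequality applied to each of $W$ and $Y$, we can fix the coordinates so that $Y\le\theta^2$ and
\begin{equation}\label{eq:W}
W\le3(1+2\eta)^t\le3e^{2\eta}(3/\theta^2)^{64\eta}\le10\,\theta^{-128\eta}.
\end{equation}

Call $w$ \emph{light} if $\mu(E_w)\le\theta$, and \emph{heavy} otherwise. Pack the light words by Fact~\ref{fact:pack}, with weights $\mu(E_w)$, and merge the cells in each bin. This gives at most $1+\sum_{w\text{ light}}\mu(E_w)/\theta$ groups, each split by mass at most $2\theta$.

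Now let $w$ be heavy. By averaging, there is $e_w\in E_w$ such that the edges of $E_w$ that are far from $e_w$ have mass at most $Y/\mu(E_w)\le\theta$. Let $E'_w$ consist of the other edges of $E_w$, and fix $z\in e_w$. A vertex of an edge $e\in E'_w$ can differ from $z$ only on $F(e)\cup F(e_w)$ or where $e$ and $e_w$ conflict. Its distance from $z$ is thus at most $4\eta D+D/16\le D/8$. Any two such vertices are within distance $D/4$, so $E'_w$ has no cycle.

Apply Lemma~\ref{lem:forest} to $E'_w$ and intersect the resulting groups with $V_w$. This partitions $V_w$ into at most $1+2\mu(E_w)/\theta\le3\mu(E_w)/\theta$ groups. Each is split by mass at most $4\theta$ from $E'_w$, by mass at most $\theta$ from $E_w\setminus E'_w$, and by no other edge.

Every group is therefore split by mass at most $5\theta=\epsilon$. By \eqref{eq:W} and $128\eta\le2$, the number of groups is at most
\[
1+\frac{3W}{\theta}\le31\left(\frac5\epsilon\right)^{1+128\eta}\le4000\,\epsilon^{-1-128\eta}.
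\]

Finally, two edges share at most one vertex. Otherwise they would form a cycle of length two whose vertices are within distance $2\eta D$. So the incidence matrix has no $2\times2$ all-ones submatrix. Shattering three rows or three columns requires the patterns $111$ and $110$, which form such a submatrix. Both VC dimensions are therefore at most $2$. \qed

\subsection{Proof of Lemma~\ref{lem:lower}}

Suppose that $r\le k$ brackets $[B_i^-,B_i^+]$ of width at most $1/2$ cover $E$. We may assume that each contains an edge, so that $\U(B_i^-)\le1/4$. Then $A_i=V\setminus B_i^+$ has $\U(A_i)\ge1/4$. Set $A_i=V$ for $r<i\le k$. Some edge meets every $A_i$. It is contained in no $B_i^+$, a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:reverse}}

We first consider $D=1$. If some $f_i$ is identically zero there is nothing to prove. Otherwise, scale each $f_i$ so that its two values $a_i,b_i$ have average $1$, and let $g_i=\sqrt{a_ib_i}\in[0,1]$. Define $\varphi(g)=\eta+(1-\eta)g$. For $g,g'\in[0,1]$,
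\[
\varphi(gg')-\varphi(g)\varphi(g')=\eta(1-\eta)(1-g)(1-g')\ge0.
\]
Together with the AM--GM inequality, this gives
\[
\E_\lambda\Big[\prod_if_i(Z^i)\Big]
=\eta+(1-\eta)\frac{\prod_ia_i+\prod_ib_i}{2}
\ge\varphi\Big(\prod_ig_i\Big)\ge\prod_i\varphi(g_i).
\]
It remains to show that $\|f_i\|_\eta\le\varphi(g_i)$. Drop the index, and let $M_q=((a^q+b^q)/2)^{1/q}$. For $q\in(0,1]$, concavity of $u\mapsto u^q$ gives
\[
(M_{q/2})^q=\left(\frac{a^{q/2}+b^{q/2}}2\right)^2=\frac{M_q^q+g^q}{2}\le\left(\frac{M_q+g}2\right)^q.
\]
So $M_{q/2}\le(M_q+g)/2$. Since $M_1=1$, induction yields $M_q\le q+(1-q)g$ whenever $q$ is a power of $1/2$. Taking $q=\eta$ completes the case $D=1$.

For $D>1$, condition on the last coordinates $z_1,\dots,z_K$ of the $K$ points. By induction, the conditional expectation is at least $\prod_i\tilde f_i(z_i)$, where $\tilde f_i(z)=\|f_i(\cdot,z)\|_\eta$. The case $D=1$ bounds the expectation of this product from below by $\prod_i\|\tilde f_i\|_\eta=\prod_i\|f_i\|_\eta$. \qed

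\subsection{Proof of Lemma~\ref{lem:exist}}

Set
\[
R=2/\eta,\qquad \Delta=16k\cdot4^{k/\eta},\qquad m=\Delta\,2^D.
\]
Since $K\le2^k$ and $\eta\le1/64$, we have $\ln(\Delta K^2)\le4k+(k/\eta)\ln4\le2k/\eta$. Also $\ln(8R)\le1/\eta^2$. Hence $\ln(8R)+R\ln(\Delta K^2)\le5k/\eta^2=\eta D/3$, that is,
\begin{equation}\label{eq:param}
8R\,(\Delta K^2)^R\,e^{-\eta D/3}\le1.
\end{equation}
Draw $m$ independent samples $Z_s=(Z_s^1,\dots,Z_s^K)$ from $\lambda$.

\paragraph{Hitting.}
Fix $A_1,\dots,A_k$ with $\prod_i\U(A_i)\ge4^{-k}$. Call $s$ a \emph{witness} for these sets if $Z_s^i\in A_i$ for all $i\le k$. By Lemma~\ref{lem:reverse}, with $A_i=V$ for $i>k$, the number of witnesses is binomial with mean at least $m\,4^{-k/\eta}=16k2^D$. By the Chernoff bound, it is below $8k2^D$ with probability at most $e^{-2k2^D}$. There are at most $2^{k2^D}$ choices of the sets. So with probability at least $3/4$, every choice has at least $8k2^D$ witnesses.

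\paragraph{Bad Chains.}
A \emph{chain} of length $\ell$ consists of vertices $v_0,\dots,v_\ell$ (not necessarily distinct), distinct sample indices $s_1,\dots,s_\ell$, and positions $i_\tau\ne j_\tau$ in $[K]$, such that
\[
Z_{s_\tau}^{i_\tau}=v_{\tau-1}\quad\text{and}\quad Z_{s_\tau}^{j_\tau}=v_\tau\qquad(1\le\tau\le\ell).
\]
It is \emph{bad} if $1\le\ell<R$ and $v_0=v_\ell$, or if $\ell=R$ and $v_0,v_R$ are within distance $D/4$.

Let $P$ be the transition matrix on $V$ that flips each bit independently with probability $\eta/2$. For $i\ne j$ we have $\Pr[Z_s^i=u,\,Z_s^j=v]=2^{-D}P(u,v)$. There are at most $(mK^2)^\ell$ choices of indices and positions, and distinct samples are independent. The expected number of bad chains of length $\ell$ is therefore at most
\[
(mK^2)^\ell\,2^{-D\ell}\sum_{\substack{v_0,\dots,v_\ell\\\text{with bad ends}}}\ \prod_{\tau=1}^\ell P(v_{\tau-1},v_\tau)=2^D(\Delta K^2)^\ell\,q_\ell,
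\]
where $q_\ell$ is the probability that the ends of an $\ell$-step $P$-walk satisfy the condition for being bad.

After $\ell$ steps, the bits have been flipped independently, each with probability $(1-(1-\eta)^\ell)/2\ge\eta/2$. So $q_\ell\le e^{-\eta D/2}$ for $\ell<R$. For $\ell=R$ the flip probability is at least $(1-e^{-2})/2>3/8$, and Hoeffding's inequality gives $q_R\le e^{-D/32}\le e^{-\eta D/2}$.

\paragraph{Deletion.}
Call a sample \emph{thick} if it has more than $2\eta D$ free coordinates. By the Chernoff bound this has probability at most $e^{-\eta D/3}$. By \eqref{eq:param}, the expected number of thick samples plus bad chains is at most
\[
2^D\left(\Delta e^{-\eta D/3}+R(\Delta K^2)^Re^{-\eta D/2}\right)\le2^D/4.
\]
With probability at least $3/4$, this number is at most $2^D$. Fix an outcome for which both this bound and the bound on witnesses hold. Delete all thick samples and one sample from each bad chain. At most $2^D$ samples are deleted. Each surviving sample defines the edge $\{Z_s^1,\dots,Z_s^K\}$, with core $\{Z_s^1,\dots,Z_s^k\}$.

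No bad chain of length one survives, so each edge has exactly $K$ vertices. No bad chain of length two survives, so different samples give different edges. The number of edges lies between $m-2^D\ge2^D$ and $m\le4^D-2^D$, where we used $\Delta\le e^{2k/\eta}\le2^D-1$. The edges are thin. Every admissible choice of $A_1,\dots,A_k$ retains a witness, so the cores are $k$-hitting.

Finally, a cycle of length $\ell$ gives a chain of length $\ell$ with equal ends. This chain is not bad, so $\ell>R$. Its first $R$ steps form another chain, which is not bad either. Hence $v_0$ and $v_R$ are at distance greater than $D/4$, and the hypergraph is locally acyclic. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\eta$ be the power of $1/2$ with $\delta/256<\eta\le\delta/128$. Apply Lemma~\ref{lem:exist} with $k$ large and $K=2^k$, and let $m'$ be the number of edges obtained.

A \emph{trimming} replaces each edge by a subset that contains its core, and then adds all singletons. As in the proof of Lemma~\ref{lem:upper}, two of the original edges share at most one vertex. Cores have at least two vertices, so the edges of a trimming are distinct. Every trimming thus has exactly $n=m'+2^D$ edges, where $2^D\le n\le4^D$ and $m'\ge n/2$.

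Shrinking edges and adding singletons preserves thinness and creates no new cycle, and the cores are kept. So every trimming $E$ is thin, locally acyclic, and $k$-hitting. Lemma~\ref{lem:upper} gives the first claim and the bound on the VC dimension for $\cH_E$. Since $K\le2^D/4$, Lemma~\ref{lem:lower} gives
\[
\N(\cH_E^*,\U,1/2)>k=\frac{\eta^3D}{15}\ge\frac{\eta^3}{30}\log n .
\]

Index the columns by the original edges and the singletons. The trimmings then give $2^{(K-k)m'}\ge2^{(K-k)n/2}$ distinct Boolean $2^D\times n$ matrices. Repeating the last row makes them square, keeps them distinct, and does not change their sign ranks. By Fact~\ref{fact:count}, one of them has sign rank at least $(2^k-k)/(2C\log n)$. Since $\log n\le30k/\eta^3$, for all large $k$ this is at least $2^{k/2}\ge n^{\eta^3/60}$. That trimming satisfies all three claims with $c=1/(60\cdot256^3)$. \qed

\subsection{Proof of Theorem~\ref{thm:infinite}}

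\paragraph{The Blocks.}
For each $i\ge1$, choose an integer $k_i\ge\max\{2,\Phi(2^{i+2})\}$. Then choose $u_i\ge1$ with $\omega(u_i)\ge k_i$, and a power $\eta_i\le1/64$ of $1/2$ with $u_i^{128\eta_i}\le2$. Apply Lemma~\ref{lem:exist} with $\eta=\eta_i$ and $K=k=k_i$, and add all singletons. Let $\cH_i$ be the associated class and $\X_i$ its instance space. We claim that
\begin{equation}\label{eq:block}
\N(\cH_i,\epsilon)\le8000\,\omega(1/\epsilon)/\epsilon\qquad\text{for all }\epsilon\in(0,1].
\end{equation}
For $1/\epsilon\le u_i$, this follows from Lemma~\ref{lem:upper}. Suppose that $1/\epsilon>u_i$. Each edge has at most $k_i$ vertices, so $\sum_v\mu(h_v)\le k_i$ for every $\mu$. Put each $v$ with $\mu(h_v)>\epsilon/2$ in its own group, and pack the others by Fact~\ref{fact:pack} with weights $\mu(h_v)$ and $\theta=\epsilon/2$. Every group is split by mass at most $\epsilon$. The number of groups is at most $1+2k_i/\epsilon\le3\omega(1/\epsilon)/\epsilon$. This proves \eqref{eq:block}.

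Let $\X$ be the disjoint union of the $\X_i$, and let $\cH=\bigcup_i\cH_i$. Its matrix is block diagonal and has no $2\times2$ all-ones submatrix, so both VC dimensions are at most $2$.

\paragraph{Upper Bound.}
Fix $\mu$ and let $\mu_i=\mu(\X_i)$. If $\mu_i>\epsilon$, apply \eqref{eq:block} at width $\epsilon/\mu_i$ to $\mu$ conditioned on $\X_i$. This covers $\cH_i$ by at most $8000\,\mu_i\,\omega(1/\epsilon)/\epsilon$ brackets of $\mu$-width at most $\epsilon$. If $\epsilon/2<\mu_i\le\epsilon$, use the single bracket $[\emptyset,\X_i]$. Pack the remaining indices with weights $\mu_i$ and $\theta=\epsilon/2$, and use the bracket $[\emptyset,\bigcup_{i\in I}\X_i]$ for each bin $I$. The total number of brackets is at most
\[
8000\,\omega(1/\epsilon)/\epsilon+1+2/\epsilon\le10^4\,\omega(1/\epsilon)/\epsilon.
\]

\paragraph{Lower Bound.}
Let $\nu$ spread mass $2^{-i}$ uniformly over $\cH_i$. Given $\epsilon\le1/4$, choose $i\ge1$ with $2^{-i-2}<\epsilon\le2^{-i-1}$. Take brackets of $\nu$-width at most $\epsilon$ that cover $\cH^*$, and intersect their endpoints with $\cH_i$. The resulting brackets cover $\cH_i^*$ and have width at most $2^i\epsilon\le1/2$ under the uniform distribution on $\cH_i$. By Lemma~\ref{lem:lower}, their number exceeds $k_i\ge\Phi(2^{i+2})\ge\Phi(1/\epsilon)$. \qed

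\section{Proofs from Section~\ref{sec:gap}}\label{app:gap}

\subsection{Proof of Theorem~\ref{thm:rect}}

Let $b=\N(\cH,1/2)$, and fix $\nu$ and $\mu$. Some bracket $[B^-,B^+]$ of $\mu$-width at most $1/2$ contains a group $\G$ with $\nu(\G)\ge1/b$. One of $B^-$ and $\X\setminus B^+$ has mass at least $1/4$, and it forms a monochromatic rectangle with $\G$. Hence $\rho(\cH)\ge1/(4b)$.

For the second inequality, write $\rho=\rho(\cH)$, and fix $\mu$ and a nonempty $\G\subseteq\cH$. We claim that for every $t\ge0$, each $h\in\G$ can be assigned a bracket containing it so that at most $2^t$ brackets are used and the average width over $h\in\G$ is at most $(1-\rho)^t$.

For $t=0$, use $[\emptyset,\X]$. For the inductive step, consider a bracket $[B^-,B^+]$ of positive width that is in use, and let $\G'$ be the set of hypotheses assigned to it. Apply the definition of $\rho$ to the uniform distribution on $\G'$ and to $\mu$ conditioned on $B^+\setminus B^-$. We obtain a monochromatic rectangle $\G''\times S$ with $\G''\subseteq\G'$, $S\subseteq B^+\setminus B^-$, and
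\[
\frac{|\G''|}{|\G'|}\cdot\mu(S)\ge\rho\cdot\mu(B^+\setminus B^-).
\]
Reassign $\G''$ to $[B^-\cup S,B^+]$ if its members contain $S$, and to $[B^-,B^+\setminus S]$ if they are disjoint from $S$. The average width over $\G'$ is multiplied by at most $1-\rho$. Doing this for each bracket at most doubles their number, which proves the claim.

Take $t=\lceil\ln(2/\epsilon)/\rho\rceil$. The average width is at most $\epsilon/2$, so at least half of $\G$ is assigned brackets of width at most $\epsilon$. There are at most $2^t\le2(2/\epsilon)^{1/\rho}$ of these. Start with $\G=\cH$, remove the hypotheses so covered, and repeat. After at most $1+\log|\cH|$ rounds none remain. \qed

\subsection{Proof of Corollary~\ref{cor:tight}}

The first inequality of Theorem~\ref{thm:rect} gives $\rho(\cH^*)=\rho(\cH)\ge1/(4b)$. Apply the second inequality to $\cH^*$, which has at most $n$ members. For the classes of Theorem~\ref{thm:main} we may take $b=16000$, and the second claim of that theorem is the matching lower bound. \qed

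\subsection{Proof of Corollary~\ref{cor:cut}}

Take any trimming $E$ from the proof of Theorem~\ref{thm:main}. It has $N=2^D$ points and at most $N^2$ ranges. An edge crosses a set of vertices exactly when it splits the corresponding group of hypotheses. So the first property and the bound on the VC dimension follow from Lemma~\ref{lem:upper}.

With $c$ as in Theorem~\ref{thm:main}, the assumption on $r$ gives $r\log(2r)\le k$. Then $r\le k$, and the densities of the $r$ parts have product at least $(2r)^{-r}\ge2^{-k}$. After padding the list of parts with copies of $V$, the hitting property gives an edge that meets every part. This edge has at most $2^k$ vertices, while each part has at least $2^D/(2r)\ge2^{D-k}>2^k$. It therefore crosses every part. \qed

\end{document}
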